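# A Short Proof of the Regret Bounds for Variance-Reduced Learning in General Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhou, Kong and Li (ZKL23) analyzed a variance-reduced form of optimistic mirror descent (OMD) in general games. From one general regret bound they derived the rate $O(1/T)$ for the sum of the players' average regrets and the rate $O(1/T^{3/4})$ for each player's. We prove the general bound, with smaller constants, by evaluating the objective of the update at two points and taking an expectation. No martingale inequality is needed, and the variance calculation reduces to a triangle inequality. We then derive both rates. We also correct an index shift in the general bound and the dependence of the individual bound on the number of actions, with examples showing that both corrections are necessary.

## 1 INTRODUCTION

Why can optimistic learners sample their losses and still converge fast? With exact loss vectors, OMD beats the usual $O(1/\sqrt T)$ rate in games (RS13; SALS15). An exact loss vector is expensive, however, because it averages over all joint actions of the opponents. Zhou, Kong and Li (ZKL23) showed that it suffices to compute exact losses at an occasionally refreshed snapshot and to correct them with one sample per round.

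Their main theorem bounds a player's regret in terms of the size of these corrections. Its proof first verifies an identity for a potential function. It then separates the centered sampling noise and controls it with a martingale maximal inequality from (AM21).

**Contributions.** We give a shorter, self-contained analysis of the same algorithm. We leave the sample uncentered and group it with one of the two Bregman terms in the update. This group has a simple lower bound everywhere, including at the new iterate, which depends on the sample. At a fixed comparator, its mean is known exactly. Comparing the objective at these two points proves the theorem.

The results correspond to those of (ZKL23) as follows.

- Theorem 1 strengthens the general bound that they prove, for every mirror map and all parameter values. Their printed statement is shifted by one round from their proof. We recover it for small step sizes and show that it fails for large ones.
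- Theorem 2 gives their social welfare bound for a wider range of step sizes.
- Theorem 3 gives their individual rate. With the entropy mirror map, it improves their dependence on the number of actions $A$ from $A^{1/4}$ to $(\log A)^{3/4}$. With the Euclidean map and their step size, the factor $A^{1/4}$ is false, and we show that the sharp factor is $A^{9/4}$.

Section 2 credits the ideas we use, and Section 3 fixes notation. Section 4 states the algorithm and the general bound. Section 5 treats the estimator, and Section 6 derives the rates and running times. The remaining proofs are in the appendices.

## 2 RELATED WORK

**Comparison to the existing proof.** The only earlier proof of the theorem that we know is the original one. Both proofs use optimality of the update, strong convexity, unbiasedness and the law of the snapshot. Table 1 shows what changes.

| | (ZKL23) | This paper |
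|---|---|---|
| General bound | Potential identity (their Lemma 8), then a chain of six inequalities | One objective evaluated at two points |
| Sampling noise | Martingale maximal inequality (their Lemma 9) | Sample replaced by its mean |
| Estimator | Second-moment calculation | Triangle inequality |
| Coefficient of the variance term | $\tau^2(1+1/(\alpha\gamma))$ | $\tau^2/(4\alpha\gamma)$ |

Table 1: The two analyses of Algorithm 1.

**Optimistic learning.** Inequality (1) below is the classical three-point inequality (CT93). The telescoping of predicted losses is familiar from single-step OMD (JGS17, Section 7.2) and the forward-reflected-backward method (MT20). From (SALS15) we take the cancellation across players for social welfare and the use of stability for individual regret. Other dynamics now achieve constant individual regret using exact losses (LFO26).

**Variance reduction.** Randomly refreshed snapshots come from (HLLM15; KHR20), and the pull toward the snapshot comes from (AM21). Lemma 2.2 of (AM21) already averages the sample and the snapshot against a fixed point, for a Euclidean extragradient method. The maximal inequality, which goes back to (NJLS09), serves to bound an expected *maximum* over comparators, as in (AM21; AHJ24; PPB+24). The theorems of (ZKL23) concern a maximum of expectations, so it can be avoided. The estimator and its telescoping decomposition are due to (ZKL23). For two players, (CJST19) observed that the estimator's bound holds for every sample.

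## 3 PRELIMINARY

**Games.** There are $N\ge2$ players. Player $i$ has an action set $\mathcal A_i$ with $2\le|\mathcal A_i|\le A$, a simplex $\Delta(\mathcal A_i)$ of mixed strategies, and losses in $[0,1]$. The vector $F_i(a_{-i})\in[0,1]^{\mathcal A_i}$ lists its losses against the opponents' actions $a_{-i}$. We write $F_i(\sigma_{-i})$ for the mean of this vector under the product distribution $\sigma_{-i}$, and Cost for the time needed to compute it.

**Regret.** Let $\sigma^k$ be the strategy profile in round $k$. For $u\in\Delta(\mathcal A_i)$, put
$$\ell_i^k=F_i(\sigma_{-i}^k),\qquad r_i^k(u)=\langle \ell_i^k,\sigma_i^k-u\rangle,\qquad R_i(u)=\sum_{k=1}^T r_i^k(u).$$
As in (ZKL23), we bound $\max_u\mathbb E[R_i(u)]$.

**Mirror maps.** A mirror map $h$ is strongly convex, finite on the simplex and differentiable at the iterates. Its divergence is $D(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. Let $H_i=\max_uD(u,\sigma_i^1)$, where $\sigma_i^1$ is uniform. We use two examples.

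- For $h_1(x)=\sum_ax(a)\log x(a)$, we have $H_i=\log|\mathcal A_i|$, and $D(x,y)\ge\frac12\|x-y\|_1^2$ by Pinsker's inequality.
- For $h_2(x)=\|x\|_2^2$, we have $H_i=1-1/|\mathcal A_i|$, and $D(x,y)\ge\frac1A\|x-y\|_1^2$ by Cauchy–Schwarz.

If $G-h$ is affine and $x^+$ minimizes $G$ on the simplex, then
$$G(x^+)+D(u,x^+)\le G(u)\quad\text{for every }u\text{ in the simplex}.\tag{1}$$
Indeed, the right side minus the left side equals $\langle\nabla G(x^+),u-x^+\rangle$, which is nonnegative by optimality.

**Coarse correlated equilibrium (CCE).** Let $\zeta$ be the average of the product distributions $\sigma^1,\dots,\sigma^T$. By linearity, the largest expected gain of player $i$ from a fixed deviation from $\zeta$ is $\max_u\mathbb E[R_i(u)]/T$. Following (ZKL23), $\zeta$ is a *weak $\epsilon$-CCE* if these gains sum to at most $\epsilon$, and a *strong $\epsilon$-CCE* if each is at most $\epsilon$. We take $\epsilon\in(0,1]$.

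## 4 OPTIMISTIC MIRROR DESCENT WITH SAMPLED LOSSES

The algorithm keeps a snapshot profile $w^k$. Player $i$ predicts $\ell_i^k$ by $m_i^k=F_i(w_{-i}^{k-1})$ and samples an estimate $\delta_i^k$ of the error $\ell_i^k-m_i^k$.

---

**Algorithm 1** Variance-reduced OMD (ZKL23)

**Input:** $p,\alpha\in(0,1]$, $\tau>0$ and a mirror map $h$. Let $\sigma^1=w^1=w^0$ be uniform.

For $k=1,\dots,T$:

1. Each player $i$ draws $\delta_i^k$ from the estimator of Section 5, applied to $(\sigma^k,w^{k-1})$.
2. Each player $i$ sets
$$\sigma_i^{k+1}=\arg\min_{x\in\Delta(\mathcal A_i)}\ \tau\langle m_i^{k+1}+\delta_i^k,x\rangle+\alpha D(x,\sigma_i^k)+(1-\alpha)D(x,w_i^k).$$
3. Using one fresh shared coin, set $w^{k+1}=\sigma^{k+1}$ with probability $p$, and $w^{k+1}=w^k$ otherwise.

---

In (ZKL23), Step 2 is written as the minimization of $D(x,\tilde\sigma)$, where
$$\nabla h(\tilde\sigma)=\alpha\nabla h(\sigma_i^k)+(1-\alpha)\nabla h(w_i^k)-\tau(m_i^{k+1}+\delta_i^k).$$
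The two objectives differ by a constant, so the iterates are the same. A run has finitely many possible outcomes, so all expectations below are finite.

### 4.1 THEORETICAL ANALYSIS

**Theorem 1.** *Suppose $D(x,y)\ge\gamma\|x-y\|^2$ for some $\gamma>0$ and some norm with dual $\|\cdot\|_*$. Define*
$$V_i=\sum_{k=1}^T\mathbb E\Big[\frac{\tau^2}{4\alpha\gamma}\|\delta_i^k\|_*^2-(1-\alpha)D(\sigma_i^k,w_i^{k-1})\Big].$$
*For every player $i$ and every fixed $u\in\Delta(\mathcal A_i)$, Algorithm 1 satisfies*
$$\tau\,\mathbb E[R_i(u)]\ \le\ \mathbb E[\psi_i^1(u)-\psi_i^{T+1}(u)]+V_i\ \le\ \Big(\alpha+\frac{1-\alpha}{p}\Big)H_i+2\tau+V_i,\tag{2}$$
*where*
$$\psi_i^k(u)=\alpha D(u,\sigma_i^k)+\frac{1-\alpha}{p}D(u,w_i^k)+(1-\alpha)D(\sigma_i^k,w_i^{k-1})+\tau\langle m_i^k,\sigma_i^k-u\rangle .$$

The proof is in Appendix A. The only property of the estimator that it uses is unbiasedness.

**Recovering the original statement.** The potential of (ZKL23) is $\phi_i^k=\psi_i^k-\tau r_i^k$, and their Theorem 1 reads
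$$\tau\max_u\mathbb E[R_i(u)]\le\max_u\mathbb E[\phi_i^1(u)-\phi_i^{T+1}(u)]+H_i+V_i'.\tag{3}$$
Here $V_i'\ge V_i$ is obtained from $V_i$ by replacing $1/(4\alpha\gamma)$ with $1+1/(\alpha\gamma)$. Their Appendix A.2 derives (3) with the regret summed over rounds $2,\dots,T+1$. Substituting $\psi_i^k=\phi_i^k+\tau r_i^k$ into (2) gives
$$\tau\,\mathbb E\Big[\sum_{k=2}^{T+1}r_i^k(u)\Big]\le\mathbb E[\phi_i^1(u)-\phi_i^{T+1}(u)]+V_i,$$
which is stronger for all parameter values.

Since $|r_i^k|\le1$, returning to rounds $1,\dots,T$ costs at most $2\tau$. So (3) also holds as printed whenever $\tau\le H_i/2$.

Some such restriction is necessary. Take $T=\alpha=1$, and give player $i$ two actions with losses $0$ and $1$ regardless of the opponents. Then $V_i'=0$ and $\phi_i^k(u)=D(u,\sigma_i^k)$. Inequality (3) would imply $\tau/2\le2H_i$, which fails for $\tau>4H_i$. Our bound (2) needs no restriction.

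## 5 THE MONTE-CARLO ESTIMATOR

Fix a player $i$ and two profiles $\sigma,w$. Relabel the opponents, in order, as $1,\dots,N-1$. Let $\pi_j$ be the product distribution in which the first $j$ opponents follow $\sigma$ and the others follow $w$. Thus $\pi_0=w_{-i}$ and $\pi_{N-1}=\sigma_{-i}$. Define
$$Z=\sum_{j=1}^{N-1}\|\sigma_j-w_j\|_1,\qquad q=\frac1Z\sum_{j=1}^{N-1}|\pi_j-\pi_{j-1}|.$$

The products $\pi_j$ and $\pi_{j-1}$ differ only in factor $j$. Hence $\|\pi_j-\pi_{j-1}\|_1=\|\sigma_j-w_j\|_1$, and $q$ is a probability distribution. It is a mixture of $N-1$ product distributions, so it can be sampled in time $O(NA)$. The estimator of (ZKL23) draws $a\sim q$ and returns
$$\delta=\rho(a)F_i(a),\qquad \rho(a)=\frac{\sigma_{-i}(a)-w_{-i}(a)}{q(a)}.$$
If $Z=0$, we set $\delta=0$.

**Lemma 1.** *We have $\mathbb E[\delta]=F_i(\sigma_{-i})-F_i(w_{-i})$. Moreover, $\|\delta\|_\infty\le Z$ for every sample, and $\mathbb E\|\delta\|_\infty^2\le2Z$.*

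*Proof.* Assume $Z>0$. The triangle inequality gives $|\sigma_{-i}-w_{-i}|\le Zq$ pointwise. So $q$ is positive wherever $\sigma_{-i}\ne w_{-i}$, which gives unbiasedness. It also follows that $\|\delta\|_\infty\le|\rho|\le Z$. Finally, $\mathbb E[\rho^2]\le Z\,\mathbb E|\rho|=Z\|\sigma_{-i}-w_{-i}\|_1\le2Z$. □

For Algorithm 1, write $z_j^k=\|\sigma_j^k-w_j^{k-1}\|_1$ and $Z_i^k=\sum_{j\ne i}z_j^k$. By Cauchy–Schwarz,
$$\|\delta_i^k\|_\infty^2\le(Z_i^k)^2\le(N-1)\sum_{j\ne i}(z_j^k)^2.\tag{4}$$
Thus the variance bound in Lemma 3 of (ZKL23) holds for every sample.

## 6 REGRET BOUNDS AND TIME COMPLEXITY

We count time as in (ZKL23). With $h_1$, a round takes expected time $O(pN\,\mathrm{Cost}+N^2A)$, because exact losses are recomputed only at a refresh. The running times below are in addition to the initial evaluation of the loss vectors.

### 6.1 SOCIAL WELFARE

**Theorem 2.** *Use $h_1$ with $p\in(0,1)$, $\alpha=1-p$ and $0<\tau\le\sqrt{p(1-p)}/(N-1)$. For every $T$,*
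$$\sum_{i=1}^N\max_u\mathbb E[R_i(u)]\le2N\Big(1+\frac{\log A}{\tau}\Big).$$

Theorem 2 of (ZKL23) fixes a constant $\gamma_0\in(0,1/2)$ and takes $\tau=c\sqrt{p(1-p)}/(N-1)$, where $c^2=\gamma_0/(2+2\alpha\gamma_0)\in[\gamma_0/3,1/4]$. We therefore obtain their bound $CN^2\log A/\sqrt p$, with $C=O(1/\sqrt{\gamma_0(1-p)})$.

For $p\le1/2$, this constant depends only on $\gamma_0$. No constant can be uniform as $p\to1$. In that limit $\tau\to0$, so for fixed $T$ the play tends to uniform play, whose regret can be linear in $T$.

**Corollary 1.** *Let $p=NA/\mathrm{Cost}\le1/2$, and use the largest step size allowed in Theorem 2. Algorithm 1 reaches a weak $\epsilon$-CCE in expected time $O(N^{7/2}\sqrt{A\,\mathrm{Cost}}\,\log A/\epsilon)$.*

### 6.2 INDIVIDUAL REGRET

The corrections are small when the players move slowly, and the players move slowly when the corrections are small. The two bounds in Lemma 1 resolve this circularity for every step size.

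**Lemma 2.** *Suppose $\alpha=1$ and $D(x,y)\ge\gamma\|x-y\|_1^2$. Let $\theta=(N-1)\tau/(\gamma p)$. Then $\mathbb E\|\delta_i^k\|_\infty^2\le9\theta^2$ for all $i$ and $k$.*

**Theorem 3.** *Under the assumptions of Lemma 2, put $K=((N-1)^2T/p^2)^{1/4}$. For every player $i$,*
$$\max_u\mathbb E[R_i(u)]\le2+\frac{H_i}{\tau}+\frac{9K^4\tau^3}{4\gamma^3}.\tag{5}$$
*In particular:*

*(a) With $h_1$ and $\tau=(\log A)^{1/4}/K$, the regret is at most $2+19(\log A)^{3/4}K$.*

*(b) With $h_2$ and $\tau=(bA)^{-1/4}/K$ for a constant $b>0$, the regret is $O(A^{9/4}K)$.*

Theorem 3 of (ZKL23) claims $O(A^{1/4}K)$ in setting (b), with $b=2+1/\gamma_0$. Part (b) confirms its dependence on $T$, $N$ and $p$. Part (a) shows that Algorithm 1 meets the whole claimed bound when run with entropy. With $h_2$ and their step size, the claimed dependence on $A$ cannot hold.

**Proposition 1.** *Fix $b>0$ and $p=1$. For every sufficiently large even $A$, there are a two-player game and a horizon $T$ for which the regret in setting (b) is $\Omega(A^{9/4}K)$.*

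The gap in the original argument is its Lemma 6, whose proof takes each move to have $\ell_1$ length at most $\tau$. A Euclidean move can have $\ell_1$ length of order $A\tau$. The running time claimed there is nevertheless achievable, and part (a) improves it.

**Corollary 2.** *With $p=NA/\mathrm{Cost}\le1$ and the parameters of Theorem 3(a), Algorithm 1 reaches a strong $\epsilon$-CCE in expected time $O(N^2A^{1/3}\,\mathrm{Cost}^{2/3}\log A/\epsilon^{4/3})$.*

## 7 CONCLUSION

The general regret bound of (ZKL23) follows from one comparison of objective values and one expectation. The bounds on the estimator follow from the triangle inequality. Like the original results, ours control $\max_u\mathbb E[R_i(u)]$. They do not address the larger quantity $\mathbb E[\max_uR_i(u)]$.

## REFERENCES

(AHJ24) Z. Alizadeh, E. Yazdandoost Hamedani and A. Jalilzadeh. Variance-reduction for variational inequality problems with Bregman distance function. arXiv:2405.10735, 2024.

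(AM21) A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. arXiv:2102.08352, 2021.

(CJST19) Y. Carmon, Y. Jin, A. Sidford and K. Tian. Variance reduction for matrix games. NeurIPS, 2019.

(CT93) G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim., 1993.

(HLLM15) T. Hofmann, A. Lucchi, S. Lacoste-Julien and B. McWilliams. Variance reduced stochastic gradient descent with neighbors. NeurIPS, 2015.

(JGS17) P. Joulani, A. György and C. Szepesvári. A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds. arXiv:1709.02726, 2017.

(KHR20) D. Kovalev, S. Horváth and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020.

(LFO26) M. Liu, G. Farina and A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.

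(MT20) Y. Malitsky and M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim., 2020.

(NJLS09) A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

(PPB+24) A. Pichugin, M. Pechin, A. Beznosikov, V. Novitskii and A. Gasnikov. Method with batching for stochastic finite-sum variational inequalities in non-Euclidean setting. arXiv:2408.06728, 2024.

(RS13) A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.

(SALS15) V. Syrgkanis, A. Agarwal, H. Luo and R. E. Schapire. Fast convergence of regularized learning in games. NeurIPS, 2015.

(ZKL23) Y. Zhou, F. Kong and S. Li. Stochastic no-regret learning for general games with variance reduction. ICLR, 2023.

## A PROOF OF THEOREM 1

Fix $u$ and drop the index $i$. Up to an additive constant, the objective in Step 2 is
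$$G(x)=\tau\langle m^{k+1},x-u\rangle+(1-\alpha)D(x,w^k)+\Big\{\tau\langle\delta^k,x-\sigma^k\rangle+\alpha D(x,\sigma^k)\Big\}.$$
Put $e^k=\tau^2\|\delta^k\|_*^2/(4\alpha\gamma)$. With $t=\|x-\sigma^k\|$, the term in braces is at least $\alpha\gamma t^2-\tau\|\delta^k\|_*t\ge-e^k$.

Since $G-h$ is affine, (1) gives $G(\sigma^{k+1})+D(u,\sigma^{k+1})\le G(u)$. Bounding the braces in $G(\sigma^{k+1})$ and rearranging, we get
$$\begin{aligned}
&\tau\langle\delta^k,\sigma^k-u\rangle+\tau\langle m^{k+1},\sigma^{k+1}-u\rangle+(1-\alpha)D(\sigma^{k+1},w^k)\\
&\qquad\le\alpha\big[D(u,\sigma^k)-D(u,\sigma^{k+1})\big]+(1-\alpha)\big[D(u,w^k)-D(u,\sigma^{k+1})\big]+e^k.
\end{aligned}$$

Now take expectations. The strategy $\sigma^k$ is determined before $\delta^k$ is drawn, so $\delta^k$ in the first term may be replaced by its conditional mean $\ell^k-m^k$. The coin in Step 3 is independent of $(w^k,\sigma^{k+1})$, so the second square bracket has the same mean as $\frac1p[D(u,w^k)-D(u,w^{k+1})]$. After these two replacements, the inequality reads
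$$\tau\,\mathbb E[r^k(u)]\le\mathbb E\big[\psi^k(u)-\psi^{k+1}(u)+e^k-(1-\alpha)D(\sigma^k,w^{k-1})\big].$$

Summing over $k$ gives the first inequality in (2). For the second, use $D\ge0$, $|\langle m^k,\sigma^k-u\rangle|\le1$ and $\sigma^1=w^1=w^0$. These give $\psi^{T+1}(u)\ge-\tau$ and $\psi^1(u)\le(\alpha+\frac{1-\alpha}p)H+\tau$. □

## B REMAINING PROOFS

*Proof of Theorem 2.* Apply Theorem 1 with the $\ell_1$ norm and $\gamma=1/2$. By (4) and Pinsker's inequality,
$$\sum_iV_i\le\Big(\frac{\tau^2(N-1)^2}{2(1-p)}-\frac p2\Big)\sum_{k=1}^T\sum_{j=1}^N\mathbb E[(z_j^k)^2]\le0.$$
Sum (2) over the players and use $\alpha+(1-\alpha)/p\le2$. □

*Proof of Lemma 2.* Write $\|X\|_{L^2}=(\mathbb E X^2)^{1/2}$, and let $v=\max_{i,\,k\le T}(\mathbb E\|\delta_i^k\|_\infty^2)^{1/2}$. Applying (1) to Step 2 with $u=\sigma_j^k$ gives
$$2\gamma\|\sigma_j^{k+1}-\sigma_j^k\|_1^2\le\tau\langle m_j^{k+1}+\delta_j^k,\sigma_j^k-\sigma_j^{k+1}\rangle.$$
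Hence $\|\sigma_j^{k+1}-\sigma_j^k\|_1\le\tau(1+\|\delta_j^k\|_\infty)/(2\gamma)$.

Given $(\sigma^k,w^{k-1})$, the distance $\|\sigma_j^k-w_j^k\|_1$ equals $0$ with probability $p$ and $z_j^k$ otherwise. For $k=1$, both values are $0$. The triangle inequality and $\sqrt{1-p}\le1-p/2$ therefore give
$$\|z_j^{k+1}\|_{L^2}\le\Big(1-\frac p2\Big)\|z_j^k\|_{L^2}+\frac{\tau(1+v)}{2\gamma}.$$
Since $z_j^1=0$, induction yields $\|z_j^k\|_{L^2}\le\tau(1+v)/(\gamma p)$. Thus $\mathbb E[Z_i^k]\le\|Z_i^k\|_{L^2}\le\theta(1+v)$.

The two bounds in Lemma 1 now give $v\le\theta(1+v)$ and $v^2\le2\theta(1+v)$. Adding them and dividing by $1+v$ gives $v\le3\theta$. □

*Proof of Theorem 3.* Apply Theorem 1 with the $\ell_1$ norm and $\alpha=1$. Lemma 2 gives $V_i\le9\tau^2\theta^2T/(4\gamma)$, and dividing (2) by $\tau$ proves (5). For (a), substitute $\gamma=1/2$ and $H_i\le\log A$. For (b), substitute $\gamma=1/A$ and $H_i\le1$, and note that $K\ge1$. □

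*Proof of Corollaries 1 and 2.* With $p=NA/\mathrm{Cost}$, a round takes expected time $O(N^2A)$. By Theorem 2, $O(N^2\log A/(\epsilon\sqrt p))$ rounds give a weak $\epsilon$-CCE. By Theorem 3(a), $O((N/p)^{2/3}\epsilon^{-4/3}\log A)$ rounds give a strong one. Multiplying gives the stated times. □

*Proof of Proposition 1.* Give each player $n=A/2$ red actions and $n$ blue actions. Both players lose $1$ if both choose red, $1/2$ if both choose blue, and $0$ otherwise. Take $T=\lfloor A^3/(2^{20}b)\rfloor$, so that $\tau=(bAT)^{-1/4}\ge16/n$.

Since $p=1$, we have $w^k=\sigma^k$. Step 2 is the Euclidean projection of $\sigma_i^k-\tau g_i^k/2$ onto the simplex, where $g_i^k=\ell_i^k+\delta_i^k$. All these vectors are constant on each color, so the entries of $\sigma_i^k$ lie in $[0,1/n]$.

Suppose $g_i^k$ is smaller on one color by at least $1/4$. Before projection, the entries of that color then exceed the others by at least $\tau/8-1/n\ge1/n$. The projection subtracts a common threshold and truncates at zero, so $\sigma_i^{k+1}$ is uniform on that color.

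In round 1, $\delta_i^1=0$, and $g_i^1$ equals $1/2$ on red and $1/4$ on blue. Both players therefore move to blue.

Now suppose both are uniform on the same color in a round $k\ge2$. Then $\ell_i^k$ is at least $1/2$ on that color and zero on the other. The opponent's change $\sigma_{-i}^k-\sigma_{-i}^{k-1}$ is nonnegative on the current color and nonpositive on the other. Every sample $\delta_i^k$ has these same signs, because $F_i(a)$ is nonnegative and supported on the color of $a$. So both players switch color.

Thus, on every sample path, both play blue in even rounds and red in odd rounds $k\ge3$. Against a fixed blue action, each red round contributes regret $1$, and no round contributes negative regret. The regret is at least $T/2-1=\Theta(A^3)$. Since $K=T^{1/4}=\Theta(A^{3/4})$, this is $\Omega(A^{9/4}K)$. □
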